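\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BA}{\mathbf{A}}
\newcommand{\BI}{\mathbf{I}}
\newcommand{\BK}{\mathbf{K}}
\newcommand{\BM}{\mathbf{M}}
\newcommand{\BN}{\mathbf{N}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\BQ}{\mathbf{Q}}
\newcommand{\BW}{\mathbf{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PML}{P_{\mathrm{ML}}}

\begin{document}

\title[Termination of the Sum-Product Algorithm]{Termination of the Sum-Product Algorithm for Degree-$2$ Check Nodes and Ramanujan Graphs}
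\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sum-product algorithm is studied on the Gaussian channel when all check nodes have degree $2$ and decoding stops once every odds ratio has left $[\eps,1/\eps]$. The graph on the $n\ge3$ bits is assumed connected, with all degrees at least $2$ and some degree at least $3$. We show that a threshold $\log(1/\eps)$ proportional to the signal-to-noise ratio can give the maximum-likelihood error exponent if and only if this graph is $d$-regular and every eigenvalue other than $d$ has modulus less than $2\sqrt{d-1}$. For each graph we find the order of the threshold needed to come within a factor $2$ of the maximum-likelihood error rate, or show that none suffices. The constant of proportionality must be at least of order $n$, and a positive fraction of the graphs of each fixed degree attain this order.
\end{abstract}

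\maketitle

\section{Introduction}

An implementation of the sum-product algorithm (SPA) has to decide when its estimates are extreme enough to be trusted. The choice can affect the error floor, but few settings are simple enough for the effect to be computed. One such setting is due to Brevik and O'Sullivan \cite{BO}, who studied bipartite graphs whose check nodes have degree $2$. Such a bipartite graph is described by a graph $G$ with a vertex for each of the $n$ bits and an edge for each check. The code is a repetition code, and the SPA is linear in the log-likelihood ratios. Brevik and O'Sullivan showed that in the limit the SPA is a maximum-likelihood (ML) decoder when $G$ is regular and has a primitive flow matrix. Their simulations, which stop once every odds ratio has left $[\eps,1/\eps]$, nevertheless show error floors. They close by asking how much of a floor is due to this limited precision, and whether graphs can be designed to resist it.

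In this article we determine how far their ML result survives termination. We work with their algorithm, in exact arithmetic, on the Gaussian channel. As in their work, $G$ is connected, has all degrees at least $2$, and is not a cycle; we also take $n\ge3$. Let $\mu$ be the mean log-likelihood ratio, which is proportional to the signal-to-noise ratio. Let $T^*$ be the value of $\log(1/\eps)$ beyond which the error rate stays within a factor $2$ of the ML rate. If $G$ is irregular or bipartite, then $T^*=\infty$ for large $\mu$. Otherwise, let $d$ be the degree and $\lam_G$ the largest modulus of an adjacency eigenvalue other than $d$. We prove that, for fixed $G$ and $\mu\to\infty$,
\[
T^*=\begin{cases}
\Theta(\mu) & \text{if }\lam_G<2\sqrt{d-1},\\
\Theta(\mu\log^2\mu) & \text{if }\lam_G=2\sqrt{d-1},\\
\Theta(\mu^\gamma) & \text{if }\lam_G>2\sqrt{d-1},
\end{cases}
\]
where $\gamma>1$ is an explicit function of $\lam_G$ and $d$. Thus $\eps$ may be taken to be a fixed power of the ML error rate exactly when $G$ satisfies the Ramanujan bound \cite{LPS} strictly.

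We also show that no choice of graph makes the precision independent of the length. On a $d$-regular graph, a threshold $\log(1/\eps)=\theta\mu$ with $\theta>0$ gives the ML error exponent only if
\[
\theta\ge\frac{d-2}{2d}\cdot\frac{n(n-2)}{n-1}.
\]
Complete graphs meet this bound up to an additive constant. For fixed $d$ and large $n$, at least $65\%$ of the simple $d$-regular graphs meet it up to a constant factor. Moreover, if $1\le\theta\le c_dn$, for a constant $c_d>0$, then every $d$-regular graph loses a fixed fraction of the ML exponent.

We know of no earlier bounds on the threshold that this algorithm needs. Butler and Siegel \cite{BS} use a related linear model of trapping sets to approximate the floors of LDPC decoders with and without saturation. Kar, Aldosari and Moura \cite{KAM} recommend Ramanujan graphs for distributed detection by consensus. There the benefit varies continuously with the spectral gap, whereas here $2\sqrt{d-1}$ is an exact boundary. Bajovi\'c et al.\ \cite{Baj} give connectivity conditions under which consensus attains the centralized error exponent as the number of observations grows. The expression of non-backtracking path counts by Chebyshev polynomials, and the resulting variance estimates, are familiar from work on mixing \cite{ABLS,LP,NS}. Reading an error exponent from the nearest failing input is also standard; see \cite{SCCV}. For random graphs we rely on theorems of Huang and Yau \cite{HY} and of Huang, McKenzie and Yau \cite{HMY}.

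Section~\ref{s:paths} collects facts about counts of paths. Section~\ref{s:spa} describes the algorithm and our measures of its performance. Section~\ref{s:ram} determines $T^*$, and Section~\ref{s:length} treats the dependence on $n$. Section~\ref{s:examples} gives examples, including some of the graphs simulated in \cite{BO}. Section~\ref{s:remarks} discusses other termination rules and some open questions.

\section{Counting Admissible Paths}
\label{s:paths}

We follow the conventions of \cite{BO}. The edges of an undirected graph $G$ come in conjugate pairs $e,\bar e$ of opposite directions, and loops and parallel edges are allowed. The degree $d_v$ is the number of edges with source $v$. A path is \emph{admissible} if no edge is followed by its conjugate. Unless stated otherwise, we assume throughout that
\begin{itemize}
\item $G$ is connected and has $n\ge3$ vertices,
\item every degree is at least $2$,
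\item some degree is at least $3$.
\end{itemize}

Let $\BA$ be the adjacency matrix and $\BQ$ the diagonal matrix with entries $d_v-1$. Let the $(u,v)$ entry of $\BA_k$ count the admissible paths of length $k$ from $u$ to $v$, with $\BA_0=\BI$, and put
\[
\BW_t=\BA_0+\BA_1+\dots+\BA_t.
\]
All of these matrices are symmetric. Prefixing an edge to an admissible path gives the well-known identities $\BA_2=\BA^2-\BQ-\BI$ and $\BA_{k+1}=\BA\BA_k-\BQ\BA_{k-1}$ for $k\ge2$. Summing them,
\begin{equation}\label{e:rec}
\BW_0=\BI,\qquad \BW_1=\BI+\BA,\qquad \BW_{t+1}=\BA\BW_t-\BQ\BW_{t-1}.
\end{equation}
We write $\one$ for the all-one vector, $\delta_v$ for the unit vector at $v$, $\norm{\cdot}$ for the Euclidean norm, and $\Pi$ for the orthogonal projection onto $\one^\perp$.

When $G$ is $d$-regular we put $q=d-1\ge2$. Then $\BW_t=w_t(\BA)$, where $w_0=1$, $w_1=x+1$ and $w_{t+1}=xw_t-qw_{t-1}$. Every row of $\BW_t$ has sum $r_t=w_t(d)$, and
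\begin{equation}\label{e:r}
r_t=\frac{dq^t-2}{q-1},\qquad r_{t+1}=qr_t+2,\qquad q^t\le r_t\le3q^t.
\end{equation}

\begin{definition}
Let $G$ be regular. The \emph{nontrivial} eigenvalues are those of $\BA$ on $\one^\perp$, and $\lam_G$ is their largest modulus. Thus $\lam_G=d$ exactly when $G$ is bipartite. A graph is \emph{strictly Ramanujan} if it is regular and $\lam_G<2\sqrt q$.
\end{definition}

\begin{lemma}\label{l:cheb}
The polynomials $w_t$ have the following properties.
\begin{enumerate}
\item If $\lam=2\sqrt q\cos\phi$ with $0<\phi<\pi$, then $w_t(\lam)=Rq^{t/2}\sin(t\phi+\psi)$, where $R\ge1$ and $\psi$ do not depend on $t$, and
\[
R\sin\psi=1,\qquad R^2=\frac{4(d+\lam)}{4q-\lam^2}.
\]
\item If $\abs\lam=\alpha+q/\alpha$ with $\sqrt q\le\alpha\le q$, then $S_t/4\le\abs{w_t(\lam)}\le2S_t$, where
\[
S_t=\sum_{j=0}^t\alpha^{t-j}(q/\alpha)^j\ge\max\{\alpha^t,\,(t+1)q^{t/2}\}.
\]
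\end{enumerate}
\end{lemma}

\begin{proof}
Let $z_1,z_2$ be the roots of $z^2-\lam z+q$, and put $U_t=\sum_{j=0}^tz_1^{t-j}z_2^j$ and $U_{-1}=0$. The recurrence gives $w_t(\lam)=U_t+U_{t-1}$. In the first case $U_t=q^{t/2}\sin((t+1)\phi)/\sin\phi$, and we take $Re^{i\psi}=(e^{i\phi}+q^{-1/2})/\sin\phi$. In the second case $\abs{U_t}=S_t$ and $\abs{U_{t-1}}\le S_t/\alpha\le S_t/\sqrt2$. The bound $S_t\ge(t+1)q^{t/2}$ is the inequality of arithmetic and geometric means.
\end{proof}

An individual value $w_t(\lam)$ can vanish. The next result shows that $\BW_t$ is nevertheless large on most of $\R^n$ for a set of times with bounded gaps, uniformly in the graph. The proof combines the integrality argument from L\"uck's approximation theorem \cite{Luck} with sets of integers of a kind used by Heath-Brown \cite{HB}.

\begin{proposition}\label{p:small}
For each $d\ge3$ there are $\eta>0$ and an integer $m$ with the following property. For every $d$-regular $G$ and every $t_0\ge1$, there is an integer $t\in[t_0,t_0+m]$ such that at most $n/20$ eigenvalues of $\BA$, counted with multiplicity, satisfy $\abs{w_t(\lam)}<\eta q^{t/2}$.
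\end{proposition}

\begin{proof}
Call a set of positive integers $k_1<k_2<\cdots$ \emph{special} if $k_j-k_i$ divides $k_i$ whenever $i<j$. If $M$ is the product of the elements of a finite special set, then $\{M,M+k_1,M+k_2,\dots\}$ is special and has one more element. So we may fix a special set of size $40$. It remains special when translated by a positive multiple of its product. Hence, for an absolute constant $m$, every interval $[t_0,t_0+m]$ contains a special translate $t_1<\dots<t_{40}$ of this set.

Let $\eta\le1/4$, and say that $\lam$ is \emph{small} at $t$ if $\abs{w_t(\lam)}<\eta q^{t/2}$. By Lemma~\ref{l:cheb}(2), a small eigenvalue has the form $2\sqrt q\cos\phi$ with $0<\phi<\pi$. Suppose it is small at both $t_i$ and $t_j$, where $k=t_j-t_i>0$. Since $R\ge1$, both $\abs{\sin(t_i\phi+\psi)}$ and $\abs{\sin(t_j\phi+\psi)}$ are less than $\eta$, so $\abs{\sin k\phi}<2\eta$. If $\sin k\phi=0$, then $t_i\phi\in\pi\Z$ because $k$ divides $t_i$. This would give $\abs{w_{t_i}(\lam)}=q^{t_i/2}$, a contradiction. Therefore $0<\abs{\sin k\phi}<2\eta$.

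With $z_1,z_2$ as in the last proof, $H_k(\lam)=-(z_1^k-z_2^k)^2$ is a polynomial in $\lam$ with integer coefficients. It has modulus at most $4q^{2k}$ on $[-d,d]$, and it equals $4q^k\sin^2k\phi$ at $2\sqrt q\cos\phi$. The product of the nonzero eigenvalues of the integer matrix $H_k(\BA)$ is a nonzero integer. So if $\ell$ eigenvalues of $\BA$ are small at both $t_i$ and $t_j$, then
\[
1\le(16q^k\eta^2)^\ell\,(4q^{2k})^n.
\]
Only finitely many values of $k$ occur. We can thus choose $\eta$, depending only on $d$, so that this forces $\ell\le n/\bigl(40\binom{40}{2}\bigr)$ for each pair $i<j$. Then at most $n/40$ eigenvalues are small at two or more of the times. Of the others, at most $n/40$ are small at a suitably chosen $t_i$.
\end{proof}

We now drop the assumption of regularity. Let $\BK$ be the flow matrix of \cite{BO}, which records which edge may follow which in an admissible path. It is irreducible \cite[Proposition 2.10]{BO}, with Perron eigenvalue $\rho>1$. Let $h$ be its index of imprimitivity. The edges fall into $h$ classes, which every admissible path visits in cyclic order.

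By Perron--Frobenius theory \cite[\S4]{BO}, $\rho^{-t}\BK^t$ converges along each residue class modulo $h$. Each limit fixes the positive left and right Perron vectors, so it has no zero row or column. Since the entries of $\BA_t$ are sums of entries of $\BK^{t-1}$, the limits
\[
\BN_j=\lim_{t\equiv j}\rho^{-t}\BA_t,\qquad
\BM_j=\lim_{t\equiv j}\rho^{-t}\BW_t=\sum_{i\ge0}\rho^{-i}\BN_{j-i}
\]
exist, with indices read modulo $h$. They are symmetric and nonnegative, and they have no zero row.

\begin{proposition}\label{p:limits}
If $G$ is irregular or bipartite, then every $\BM_j$ has a nonconstant row.
\end{proposition}

\begin{proof}
Suppose every row of $\BM_j$ is constant. By symmetry, so is every column. By \eqref{e:rec},
\[
\BA_{t+1}=(\BA-\BQ-\BI)\BW_t+\BQ\BA_t.
\]
Since $(\BA-\BQ-\BI)\one=0$, it follows that $\rho\BN_{j+1}=\BQ\BN_j$. In particular, $\BQ\BN_j$ is symmetric.

Take $u$ of degree at least $3$, and $v$ with $\BN_j(u,v)>0$. Then $d_v=d_u$ and $\BN_{j+1}(u,v)>0$. So for some large $t$ there are admissible paths from $u$ to $v$ of lengths $t$ and $t+1$. At a vertex of degree at least $3$, any two outgoing edges have a common predecessor, and any two incoming edges have a common successor. Hence the first edges of the two paths lie in one class, and so do their last edges. This forces $h=1$, so $G$ is not bipartite. Now $\rho\BN_j=\BQ\BN_j$, and $\BN_j$ has no zero row, so $\BQ=\rho\BI$ and $G$ is regular.
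\end{proof}

\section{The Sum-Product Algorithm with a Threshold}
\label{s:spa}

In \cite[Algorithm 3.1]{BO}, the input at bit $v$ is an odds ratio $u_v$, and iteration $t$ produces an estimate $\hat u_v^{(t)}$. Put $L_v=-\log u_v$, $b_t(v)=-\log\hat u_v^{(t)}$ and $T=\log(1/\eps)$. The local sum algorithm of \cite[\S3]{BO} shows that, at iteration $t$, the exponent of $u_\ell$ in the message on an edge $e$ counts the admissible paths of length at most $t$ that start at $\ell$ and end with $e$. The estimate at $v$ is $u_v$ times the incoming messages, so $b_t=\BW_tL$. The algorithm therefore takes the following form.

\begin{algorithm}[SPA with threshold $T>0$]\label{a:spa}\hspace*{1in}
\begin{description}
\item[Input] A vector $L\in\R^n$.
\item[Iteration] For $t=1,2,\dots$, compute $b_t=\BW_tL$.
\item[Termination] Stop at the first $t$ for which $\abs{b_t(v)}>T$ for all $v$.
\item[Output] The word with a $1$ at each $v$ for which $b_t(v)<0$, and $0$ elsewhere.
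\end{description}
\end{algorithm}

By symmetry we may assume that the zero codeword is sent. On the Gaussian channel with signals $\pm1$ and noise variance $2/\mu$, the $L_v$ are independent normal variables with mean $\mu$ and variance $2\mu$. The algorithm \emph{fails} if it never stops or returns a nonzero word. Let $P(T,\mu)$ be the probability of failure.

Write $L=a\one+X$ with $X=\Pi L$. Then $a$ and $X$ are independent, $X$ is centered with covariance $2\mu\Pi$, and $a$ has density
\[
p(a)=p(0)\exp\Bigl(\frac{na}2-\frac{na^2}{4\mu}\Bigr).
\]
The ML decoder fails when $a<0$. Its error rate is $\PML=e^{-(n+o(1))\mu/4}$, and $P(T,\mu)\ge\PML$. Integrating $p$ over $[-1/n,0]$ and over $(-\infty,0]$ gives
\begin{equation}\label{e:ml}
\frac{p(0)}{2n}\le\PML\le\frac{2p(0)}n\qquad(\mu\ge1).
\end{equation}

\begin{definition}
The \emph{required threshold} is
\[
T^*(\mu)=\inf\{T_0>0: P(T,\mu)\le2\PML\text{ for all }T\ge T_0\},
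\]
with $\inf\emptyset=\infty$. For $\theta>0$, the \emph{effective distance} is
\[
D(\theta)=\liminf_{\mu\to\infty}\Bigl(-\frac4\mu\log P(\theta\mu,\mu)\Bigr).
\]
\end{definition}

Thus $D(\theta)\le n$, with equality when the threshold $\theta\mu$ gives the ML exponent.

Call $y\in\R^n$ \emph{$T$-bad} if there is a $t\ge1$ such that
\[
\min_v\abs{(\BW_ty)_v}>T\qquad\text{and}\qquad\min_v(\BW_sy)_v<T\quad\text{for }1\le s\le t.
\]
On such an input the algorithm stops at some $s\le t$ with an entry below $-T$, so it fails. The $T$-bad vectors form an open set. If $y$ is $T$-bad and $c>0$, then $cy$ is $cT$-bad.

\begin{lemma}\label{l:bad}
If $y$ is $\theta$-bad, then $D(\theta)\le\norm{y-\one}^2$. If also $\norm{y-\one}^2<n$, then $T^*(\mu)\ge\theta\mu$ for all large $\mu$.
\end{lemma}

\begin{proof}
The density of $L/\mu$ at $y$ is $(\mu/4\pi)^{n/2}e^{-\mu\norm{y-\one}^2/4}$. So for any neighborhood $\Omega$ of $y$,
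\begin{equation}\label{e:open}
\Pr(L/\mu\in\Omega)\ge e^{-(\norm{y-\one}^2+o(1))\mu/4}.
\end{equation}
Take $\Omega$ to be the set of $\theta$-bad vectors.
\end{proof}

When $\eps$ is held fixed, the error exponent is decided by the first iteration.

\begin{proposition}\label{p:fixed}
For fixed $T$ we have $P(T,\mu)=e^{-(D_0+o(1))\mu/4}$, where
\[
D_0=\min_v\frac{(d_v+1)^2}{\norm{(\BI+\BA)\delta_v}^2}.
\]
For a simple graph, $D_0=1+\min_vd_v$.
\end{proposition}

\begin{proof}
The fraction is the squared distance from $\one$ to the hyperplane $(\BW_1y)_v=0$. Failure requires $b_1(v)\le T$ for some $v$, which gives the upper bound. Conversely, arbitrarily near the closest point of these hyperplanes there is a $y$ such that $\BW_1y$ has a negative entry and no zero entry. If $L/\mu$ lies in a small neighborhood of $y$ and $\mu$ is large, the algorithm fails at $t=1$. Now apply \eqref{e:open}.
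\end{proof}

\section{The Required Threshold}
\label{s:ram}

On a regular graph, $b_t=ar_t\one+\BW_tX$. The inputs that matter have $a$ of order $1$ and $X$ of order $\sqrt\mu$. The first term reaches $T$ when $r_t$ is of order $T$, and the question is whether the second term arrives sooner. To measure the second term, put
\[
\beta_t=\max_v\norm{\BW_t\Pi\delta_v},\qquad B=\sup_{t\ge1}\beta_t^2/r_t.
\]
Note that $\beta_t$ is at most the largest value of $\abs{w_t(\lam)}$ at a nontrivial eigenvalue.

Suppose $G$ is strictly Ramanujan. Let $f_2,\dots,f_n$ be an orthonormal basis of $\one^\perp$ consisting of eigenvectors, with eigenvalues $\lam_2\ge\dots\ge\lam_n$. Since $r_t\ge(q+2)q^{t-1}$ for $t\ge1$, Lemma~\ref{l:cheb}(1) gives
\begin{equation}\label{e:B}
B\le\frac q{q+2}\,\max_v\sum_{i=2}^nf_i(v)^2\,\frac{4(d+\lam_i)}{4q-\lam_i^2}<\infty.
\end{equation}

We begin with an upper bound on the failure probability.

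\begin{lemma}\label{l:upper}
Let $G$ be regular and not bipartite, and let $\mu\ge1$. Let $F_t$ be the event that $a>0$ and $\min_vb_t(v)<-T$. Then $P(T,\mu)\le\PML+\sum_{t\ge1}\Pr(F_t)$. Moreover, for any positive $s_t\ge\sqrt\mu\,\beta_t/r_t$,
\begin{equation}\label{e:F}
\Pr(F_t)\le8n^2\PML\;s_t\exp\Bigl(\frac{n^2s_t^2}4-\frac{nT}{2r_t}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Since $\lam_G<d$, Lemma~\ref{l:cheb} shows that $b_t/r_t\to a\one$. So when $a>0$ the algorithm stops, and it fails only if some $F_t$ occurs.

Each entry of $\BW_tX/r_t$ is a centered normal variable, independent of $a$, with variance at most $2s_t^2$. Using $p(a)\le p(0)e^{na/2}$, we get
\[
\Pr(F_t)\le np(0)\int_0^\infty\exp\Bigl(\frac{na}2-\frac{(a+T/r_t)^2}{4s_t^2}\Bigr)\,da.
\]
The integral over the whole line equals $2\sqrt\pi\,s_t\exp(n^2s_t^2/4-nT/(2r_t))$. Now apply \eqref{e:ml}.
\end{proof}

The next three lemmas construct bad inputs. The first uses an eigenvalue on or beyond the Ramanujan bound.

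\begin{lemma}\label{l:wide}
Let $G$ be regular, and let $f\perp\one$ be a unit eigenvector whose eigenvalue satisfies $\abs\lam=\alpha+q/\alpha$ with $\sqrt q\le\alpha\le q$. For $t\ge1$ put
\[
g_t=\tfrac1{12}\max\{(\alpha/q)^t,\ tq^{-t/2}\}.
\]
Suppose that $a_0>0$, that $0<T\le a_0r_t/(4n)$, and that $x\perp\one$ satisfies $\abs{\langle x,f\rangle}\ge2na_0/g_t$. Then $a\one+x$ is $T$-bad for all $a\in(a_0,2a_0)$ outside a set of measure at most $a_0/2$.
\end{lemma}

\begin{proof}
Let $b_s=\BW_s(a\one+x)$ with $1\le s\le t$. We have $(s+1)q^{-s/2}\ge tq^{-t/2}$, so Lemma~\ref{l:cheb}(2) and \eqref{e:r} give $\abs{w_s(\lam)}\ge g_tr_s$. Hence $\abs{\langle b_s,f\rangle}\ge2na_0r_s$. If $b_s$ were nonnegative, we would have
\[
\abs{\langle b_s,f\rangle}\le\sum_vb_s(v)=nar_s<2na_0r_s.
\]
So each $b_s$ has a negative entry. For each $v$, the condition $\abs{b_t(v)}\le T$ confines $a$ to an interval of length $2T/r_t$. These $n$ intervals have total length at most $a_0/2$.
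\end{proof}

The second uses times at which $\BW_t$ is nearly scalar on $\one^\perp$. Put
\[
\theta_{n,d}=\frac{d-2}{2d}\cdot\frac{n(n-2)}{n-1}.
\]

\begin{lemma}\label{l:recur}
Let $G$ be strictly Ramanujan and $0<\theta<\theta_{n,d}$. Then there is a $\theta$-bad vector $y$ with $\norm{y-\one}^2<n$.
\end{lemma}

\begin{proof}
Write $\lam_i=2\sqrt q\cos\phi_i$. By Dirichlet's theorem on simultaneous approximation, there is a sequence of times $t\to\infty$ along which every $t\phi_i$ tends to $0$ modulo $2\pi$. Along it, $q^{-t/2}w_t(\lam_i)\to1$ by Lemma~\ref{l:cheb}(1), so $\BW_t$ is eventually invertible.

Fix a vertex $v$ and a number $\theta_1$ with $\theta<\theta_1<\min\{2\theta,\theta_{n,d}\}$. Put
\[
y=\theta_1\BW_t^{-1}(\one-2\delta_v).
\]
The mean of the entries of $y$ is $a=\theta_1(1-2/n)/r_t$. For $s<t$, the entries of $\BW_sy$ have mean $ar_s<\theta_1/2<\theta$. Hence $y$ is $\theta$-bad. Finally, $\norm{y-\one}^2-n=-2na+na^2+\norm{\Pi y}^2$ and $q^t/r_t\to(d-2)/d$, so
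\[
q^t\bigl(\norm{y-\one}^2-n\bigr)\longrightarrow-2\theta_1(n-2)\frac{d-2}d+4\theta_1^2\,\frac{n-1}n.
\]
The limit is negative because $\theta_1<\theta_{n,d}$.
\end{proof}

The third deals with irregular and bipartite graphs. It needs an argument because Algorithm~\ref{a:spa} may stop correctly even on an input for which the messages do not converge.

\begin{lemma}\label{l:irregular}
Let $G$ be irregular or bipartite. There are a vector $y$ with $\norm{y-\one}^2<n$, a neighborhood $\Omega$ of $y$, and a sequence $\theta_k\to\infty$, such that every point of $\Omega$ is $\theta_k$-bad for every $k$.
\end{lemma}

\begin{proof}
Choose $x\perp\one$ that is not orthogonal to any nonconstant row of any $\BM_j$. Put $y^\pm=c(\xi\one\pm x)$ with $c,\xi>0$. A constant row of $\BM_j$ gives equal positive entries of $\BM_jy^+$ and $\BM_jy^-$. A nonconstant row gives entries whose ratio tends to $-1$ as $\xi\to0$. Fix $\xi$ so small that all of the latter ratios lie between $-\rho^{1/4}$ and $-\rho^{-1/4}$. Then fix $c$ so small that $\norm{y^\pm-\one}^2<n$.

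Let $m_j=\min_v\abs{(\BM_jy^+)_v}>0$. There are bounded neighborhoods $\Omega^\pm$ of $y^\pm$ and a time $t_1$ such that, for $y\in\Omega^\pm$ and $t\ge t_1$,
\begin{itemize}
\item the entries of $\BW_ty$ have the same signs as those of $\BM_ty^\pm$,
\item $\min_v\abs{(\BW_ty)_v}$ is within a factor $\rho^{1/3}$ of $\rho^tm_t$.
\end{itemize}

The set $\{\rho^tm_t:t\in\Z\}$ is invariant under multiplication by $\rho^h$ and has at most $h$ points in each period. So some $\theta_0>0$ differs from each of its points by a factor of at least $\rho^{1/2}$. Let $j$ be the least integer with $\rho^jm_j>\theta_0$, and put $\theta_k=\rho^{hk}\theta_0$. For all large $k$, the algorithm with threshold $\theta_k$ has $\min_v\abs{b_t(v)}<\theta_k$ for $t<j+hk$ and stops at $t=j+hk$, on every input in $\Omega^+\cup\Omega^-$. By Proposition~\ref{p:limits}, one of the vectors $\BM_jy^\pm$ has a negative entry. Take $y$ and $\Omega$ to have the corresponding sign, and discard the small values of $k$.
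\end{proof}

\begin{theorem}\label{t:main}
Let $G$ satisfy the assumptions of Section~\ref{s:paths}. The following hold as $\mu\to\infty$, with constants depending on $G$.
\begin{enumerate}
\item If $G$ is strictly Ramanujan, then $T^*(\mu)=\Theta(\mu)$.
\item If $G$ is regular and $\lam_G=2\sqrt q$, then $T^*(\mu)=\Theta(\mu\log^2\mu)$.
\item If $G$ is regular and $\lam_G=\alpha+q/\alpha$ with $\sqrt q<\alpha<q$, then
\[
T^*(\mu)=\Theta(\mu^\gamma),\qquad\text{where }\gamma=\frac{\log q}{2\log(q/\alpha)}>1.
\]
\item If $G$ is irregular or bipartite, then $T^*(\mu)=\infty$ for all large $\mu$.
\end{enumerate}
In case (1), $D(\theta)\ge\min\{n,2\theta/B\}$ for every $\theta>0$. In the other cases, $D(\theta)<n$ for every $\theta>0$. Thus $D(\theta)=n$ for some $\theta>0$ if and only if $G$ is strictly Ramanujan.
\end{theorem}

\begin{proof}
\emph{Upper bounds on $T^*$.} In case (1), put $\alpha=\sqrt q$, so that the formula for $\gamma$ gives $1$. In cases (1) and (3), Lemma~\ref{l:cheb} gives $\beta_t\le C\alpha^t$. We may therefore take $s_t=C\sqrt\mu\,(\alpha/q)^t$ in Lemma~\ref{l:upper}, and then $s_t^{2\gamma}=C^{2\gamma}\mu^\gamma q^{-t}$. If $T\ge M\mu^\gamma$, it follows that $nT/(2r_t)\ge Ks_t^{2\gamma}$, where $K=nM/(6C^{2\gamma})$.

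The $s_t$ form a geometric progression, so the number of them in an interval $[2^j,2^{j+1})$ is bounded independently of $j$ and $\mu$. By \eqref{e:F},
\[
\frac1{\PML}\sum_t\Pr(F_t)\le C'\sum_{j\in\Z}2^j\exp\bigl(n^24^j-K4^{\gamma j}\bigr).
\]
The right side does not depend on $\mu$. It is finite for $K\ge2n^2$, since $\gamma\ge1$, and it tends to $0$ as $K\to\infty$ by dominated convergence. So $T^*\le M\mu^\gamma$ for a suitable constant $M$.

In case (2), $\beta_t\le Ctq^{t/2}$. Let $t_1=2\log_q\mu$. For $t>t_1$ take $s_t=Ct\sqrt\mu\,q^{-t/2}$. These $s_t$ have sum $o(1)$, so these times contribute $o(\PML)$. For $t\le t_1$ take $s_t=Ct_1\sqrt\mu\,q^{-t/2}$. The computation for case (1) then applies with $\mu t_1^2$ in place of $\mu$, and it gives $T^*=O(\mu\log^2\mu)$.

\emph{Lower bounds on $T^*$.} Case (1) follows from Lemmas~\ref{l:recur} and~\ref{l:bad}.

In cases (2) and (3), apply Lemma~\ref{l:wide} to an eigenvalue of modulus $\lam_G$, with $a_0=10$. For large $\mu$, let $t$ be the largest integer with $g_t\sqrt\mu\ge20n$. The variable $\langle X,f\rangle$ is normal with variance $2\mu$, so its modulus exceeds $\sqrt\mu$ with probability greater than $0.4$. Also $p(a)\ge p(0)$ on $(10,20)$ once $\mu\ge10$. So for every $T\le r_t/n$,
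\[
P(T,\mu)\ge0.4\cdot5p(0)\ge n\PML>2\PML.
\]
Thus $T^*\ge q^t/n$. The inequality $g_{t+1}\sqrt\mu<20n$ gives
\[
(q/\alpha)^{t+1}>\frac{\sqrt\mu}{240n}\qquad\text{and}\qquad q^{(t+1)/2}>\frac{(t+1)\sqrt\mu}{240n}.
\]
The first shows that $q^t\ge c\mu^\gamma$ in case (3). The second shows that $t\ge\log_q\mu-O(1)$, and hence that $q^t\ge c\mu\log^2\mu$.

In case (4), Lemma~\ref{l:irregular} gives $P(\theta_k\mu,\mu)\ge\Pr(L/\mu\in\Omega)$ for every $k$. By \eqref{e:open}, the right side exceeds $2\PML$ for large $\mu$. Since $\theta_k\to\infty$, we have $T^*=\infty$.

\emph{The effective distance.} In case (1), $b_t(v)$ is normal with mean $\mu r_t$ and variance at most $2\mu(r_t^2/n+Br_t)$. Also
\[
(r_t+\theta)^2\ge r_t^2+2\theta r_t\ge\min\{n,2\theta/B\}\,(r_t^2/n+Br_t).
\]
For $T=\theta\mu$ it follows that $\Pr(F_t)\le n\exp(-\frac\mu4\min\{n,2\theta/B\})$. We use this for $t\le\log_q\mu$. For larger $t$ we use \eqref{e:F} with $s_t=\sqrt{B\mu}\,q^{-t/2}$, and those times contribute $O(\PML)$ in total. This proves the lower bound on $D(\theta)$.

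In cases (2) and (3), apply Lemma~\ref{l:wide} with $T=\theta$, $a_0=4n\theta/r_t$ and $x=(2na_0/g_t)f$. We obtain a $\theta$-bad vector $y$ with
\[
\norm{y-\one}^2-n\le-2na_0\bigl(1-2a_0-2na_0/g_t^2\bigr).
\]
Since $a_0\to0$ and $a_0/g_t^2=O(t^{-2})$, this is negative for large $t$.

In case (4), take $y$ and $\theta_k\ge\theta$ from Lemma~\ref{l:irregular}. The vector $(\theta/\theta_k)y$ is $\theta$-bad. It lies in the open ball of radius $\sqrt n$ about $\one$, because $y$ does and $0$ is on the boundary. In each of these cases, Lemma~\ref{l:bad} gives $D(\theta)<n$.
\end{proof}

\section{Dependence on the Length}
\label{s:length}

We now let the graph vary. One might hope for long codes on which a modest value of $\theta$ already gives an effective distance near $n$. For regular graphs of a given degree, the following theorem rules this out. It assumes nothing about girth or expansion.

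\begin{theorem}\label{t:lower}
For each $d\ge3$ there is a constant $C$ such that every connected $d$-regular graph on $n\ge3$ vertices has the following properties.
\begin{enumerate}
\item $D(\theta)<n$ whenever $0<\theta<\theta_{n,d}$.
\item For every $\theta\ge1$ there is a $\theta'\in[\theta,C\theta]$ with $D(\theta')\le C\theta$.
\item For every $\theta\ge1$, $D(\theta)\le(1-1/C)n+C\theta$.
\end{enumerate}
\end{theorem}

The second item says that, at the thresholds $\theta'\mu$, the error rate is at least $\eps^{C/4+o(1)}$, however long the code is.

\begin{proof}
The first item follows from Lemmas~\ref{l:recur} and~\ref{l:bad} if $G$ is strictly Ramanujan, and from Theorem~\ref{t:main} otherwise. For the other two we take $C\ge100$. Since $D\le n$, we may then assume that $n\ge100$.

Let $t_0\ge1$ be least with $r_{t_0}\ge2\theta$, and take $\eta$, $m$ and $t$ from Proposition~\ref{p:small}. Put $\theta'=r_t/2$. Since $r_{s+1}\le(q+2)r_s$, we have $\theta\le\theta'\le(q+2)^{m+1}\theta$.

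Let $\BP$ be the orthogonal projection onto the span of the eigenvectors in $\one^\perp$ whose eigenvalues satisfy $\abs{w_t(\lam)}\ge\eta q^{t/2}$. Its trace is at least $0.95n-1\ge0.94n$, so some diagonal entry $\kappa=\BP_{vv}$ is at least $0.94$. From $\BP^2=\BP$ we get $\sum_{u\ne v}\BP_{uv}^2=\kappa(1-\kappa)$. Hence $\abs{\BP_{uv}}<0.26\kappa$ for $u\ne v$.

The matrix $\BW_t$ is invertible on the range of $\BP$. Let $x$ be the vector in that range with
\[
\BW_tx=-\frac{1.6\,r_t}\kappa\,\BP\delta_v,
\]
and let $y=\one+x$. Then $(\BW_ty)_v=-0.6r_t$, and $(\BW_ty)_u>0.58r_t$ for $u\ne v$. For $s<t$, the entries of $\BW_sy$ have mean $r_s<\theta'$. So $y$ is $\theta'$-bad. Since $\norm{\BP\delta_v}^2=\kappa$ and $r_t\le3q^t$,
\[
D(\theta')\le\norm x^2\le\frac{2.56\,r_t^2}{\kappa\eta^2q^t}\le\frac{18\theta'}{\eta^2}.
\]
This proves the second item with $C=\max\{100,\,18(q+2)^{m+1}/\eta^2\}$.

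For the third, let $c=\theta/\theta'\in[1/C,1]$. The vector $cy$ is $\theta$-bad, and
\[
\norm{cy-\one}^2=n(1-c)^2+c^2\norm x^2\le(1-1/C)n+C\theta.\qedhere
\]
\end{proof}

To show that these bounds are of the right order, we need graphs with $B$ bounded. The Ramanujan property alone does not make the bound \eqref{e:B} uniform, since eigenvalues may lie very near $\pm2\sqrt q$. We use two known facts about a uniformly random simple $d$-regular graph, with $d\ge3$ fixed, $dn$ even and $n\to\infty$. Put $x_i=\lam_i/\sqrt q$.
\begin{itemize}
\item With $c=d(d-1)/(d-2)^2$, each of $(cn)^{2/3}(x_2-2)$ and $(cn)^{2/3}(-x_n-2)$ converges in distribution to the Tracy--Widom law for the orthogonal ensemble \cite[Theorem 1.2]{HMY}. This law is continuous and gives mass greater than $0.83$ to $(-\infty,0)$.
\item There is a constant $C_0$, depending only on $d$, such that with probability tending to $1$ every diagonal entry of $(\BA/\sqrt q-z\BI)^{-1}$ has modulus at most $C_0$ at both points $z=\pm2+in^{-3/4}$. This is a special case of the entrywise local law of \cite{HY}. That law approximates these entries, down to $\operatorname{Im}z=n^{-1+o(1)}$, by the bounded Green's functions of tree extensions of neighborhoods.
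\end{itemize}

\begin{theorem}\label{t:sharp}
The following hold.
\begin{enumerate}
\item For $n\ge4$, the complete graph $K_n$ has $D(\theta)=n$ for $\theta\ge n/2$, and $D(\theta)<n$ for $0<\theta\le n/2-2$.
\item For each $d\ge3$ there is a $c_d>0$ such that, for all large $n$ with $dn$ even, at least $65\%$ of the simple $d$-regular graphs on $n$ labeled vertices satisfy $D(\theta)\ge\min\{n,c_d\theta\}$ for all $\theta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every nontrivial eigenvalue of $K_n$ is $-1$, so \eqref{e:B} gives $B\le\frac q{q+2}\cdot\frac{4q}{4q-1}\le1$. On the other hand,
\[
\theta_{n,n-1}=\frac{n(n-2)(n-3)}{2(n-1)^2}>\frac n2-2.
\]
The first item now follows from Theorems~\ref{t:main} and~\ref{t:lower}.

For the second, put $\zeta=n^{-3/4}$, which is $o(n^{-2/3})$. With probability at least $0.66-o(1)$, we have $\abs{x_i}\le2-\zeta$ for all $i\ge2$, and the bound $C_0$ holds. Such a graph is strictly Ramanujan. Take the real part of the $v$th diagonal entry at $z=2+i\zeta$. The eigenvector $\one/\sqrt n$ contributes $O(1/n)$, since $d/\sqrt q>2$. Therefore
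\[
\sum_{i\ge2}\frac{f_i(v)^2}{2-x_i}\le2\sum_{i\ge2}f_i(v)^2\,\frac{2-x_i}{(2-x_i)^2+\zeta^2}\le2C_0+O(1/n).
\]
The point $z=-2+i\zeta$ gives the same bound with $2+x_i$ in place of $2-x_i$. Since
\[
\frac{4(d+\lam_i)}{4q-\lam_i^2}\le\frac{12}{4-x_i^2}=\frac3{2-x_i}+\frac3{2+x_i},
\]
inequality \eqref{e:B} gives $B\le12C_0+o(1)$. Now apply Theorem~\ref{t:main}.
\end{proof}

\section{Examples}
\label{s:examples}

\begin{example}
The Petersen graph is one of those simulated in \cite[\S7]{BO}. Its ML distance is $10$, but Proposition~\ref{p:fixed} gives $D_0=4$, so every fixed $\eps$ produces a floor. The nontrivial eigenvalues are $1$ and $-2$, with multiplicities $5$ and $4$. The graph is vertex-transitive, so \eqref{e:B} gives
\[
B\le\frac12\Bigl(\frac5{10}\cdot\frac{16}7+\frac4{10}\Bigr)=\frac{27}{35}.
\]
Hence $D(\theta)=10$ for $\theta\ge27/7$, while $D(\theta)<10$ for $\theta<\theta_{10,3}=40/27$.
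\end{example}

\begin{example}
Three bipartite cubic graphs on six vertices are compared in \cite[\S7]{BO}. They have the same limiting performance, yet the one of girth $4$ does substantially better for $\eps=10^{-2}$ and $10^{-4}$. The authors leave this unexplained and suggest the secondary eigenvalues as a cause. Proposition~\ref{p:fixed} shows that, at fixed $\eps$ and high signal-to-noise ratio, the double edges produce such a gap. The graph of girth $4$ is simple and has $D_0=4$. Each of the other two has a double edge, so $D_0=16/(1+4+1)=8/3$.
\end{example}

\begin{example}
Let $G$ be the prism over a cycle of odd length $m$. It is cubic and not bipartite, so the SPA is an ML decoder in the limit for every such $m$. The eigenvalues are $2\cos(2\pi j/m)\pm1$, and $\lam_G=1+2\cos(\pi/m)$. For $m=3,5,7$ this is less than $2\sqrt2$, so $T^*=\Theta(\mu)$. For $m=9$ we have $\alpha\approx1.709$ and $\gamma\approx2.21$. As $m\to\infty$, $\alpha\to2$ and $\gamma\to\infty$. So no single power of $\mu$ suffices for all nonbipartite cubic graphs.
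\end{example}

\begin{example}
The borderline case also occurs. The Cartesian product of $K_8$ and $K_4$ is $10$-regular, with nontrivial eigenvalues $6$, $2$ and $-2$. Since $6=2\sqrt9$, it has $T^*=\Theta(\mu\log^2\mu)$.
\end{example}

\section{Concluding Remarks}
\label{s:remarks}

We end with comments on the termination rule and on the scope of the lower bounds.

\subsubsection*{Other Termination Rules}
Our results concern the rule of \cite[Algorithm 3.1]{BO}. In \cite[\S7]{BO} the rule is also described in a form that waits until all estimates lie on the same side of $[\eps,1/\eps]$. On a regular nonbipartite graph that form is exactly ML for every $\eps$, because the entries of $b_t$ have mean $ar_t$. It achieves this by continuing to compute after every estimate has left the interval.

Cases (2) and (3) of Theorem~\ref{t:main} measure how often this is necessary. For the inputs of Lemma~\ref{l:wide}, each of $b_1,\dots,b_t$ has entries of both signs, so all estimates leave the interval before the hard decisions form a codeword. Those two cases are therefore unchanged if Algorithm~\ref{a:spa} also stops as soon as all checks are satisfied.

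A decoder that clips its messages at $\pm T$ and continues is nonlinear, and our arguments do not cover it. We do not know whether the Ramanujan bound is again the exact boundary for such a decoder.

\subsubsection*{Limits of the Lower Bounds}
The constant $C$ in Theorem~\ref{t:lower} is very large. The bound $D(\theta')\le C\theta$ is proved for some $\theta'$ in each interval $[\theta,C\theta]$, and we leave open whether it holds throughout the interval.

The hypothesis $d\ge3$ cannot be dropped. On a cycle, $b_t(v)=\sum_{\abs j\le t}L_{v+j}$, so the estimates at adjacent vertices differ by some $L_i-L_j$. A failure with $a>0$ requires adjacent estimates of opposite signs at termination, and hence $\abs{L_i-L_j}>2T$. This gives $D(\theta)\ge\min\{n,2\theta^2\}$, so $\theta=\sqrt{n/2}$ is enough. It would be interesting to know whether irregular graphs with many bits of degree $2$ can reach an effective distance proportional to $n$ with $\theta=o(n)$.

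\end{document}
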